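# On the Separation Principle for Prediction-Based Properties of Discrete-Event Systems: A Classification for Finite Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known supervisors for prediction-based properties of partially-observed discrete-event systems store the state estimate together with a prediction for every state in it. We determine when such extra information is needed, and how much. Plants are finite and deterministic, supervisors are deterministic, and controllable events may be unobservable. For every fixed finite-horizon property, the worst-case number of extra bits on plants of size $N$ is $0$, $\Theta(1)$, $\Theta(\log N)$ or $\Theta(N)$. The class of a property is decidable, so it is decidable whether the separation principle holds. In the last three classes, maximally permissive supervisors attain the bound. The proof rests on a combinatorial formula for the memory, which is exact for time-varying supervisors. Predictability with lead time at least two is in the linear class. Pre-opacity with horizon at least two is in the logarithmic class, and for a fixed horizon we enforce it with only polynomial overhead over enumerating state estimates and control decisions.

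## I. Introduction

### A. Motivations

Control under partial observation is usually organized in two stages. An estimator computes the set of states that the plant may occupy, and a controller maps this set to a decision. When nothing is lost by this arrangement, the *separation principle* is said to hold [3], [4]. For discrete-event systems (DES), it holds for properties that can be read off the current estimate [5].

Cui, Chen, Giua and Yin [1] introduced *prediction-based properties*, which constrain what an observer can foresee about the next $H$ steps of the closed loop. Their two main applications pull in opposite directions.

- **Fault Prediction:** an operator must be warned of every fault in advance, without false alarms [9].
- **Intention Security:** an intruder must never be sure that a secret state will be visited at a given future instant [8].

What can be foreseen now depends on decisions taken later. The authors of [1] identify the resulting loss of separation as the central obstacle. They overcome it by attaching a promised prediction to every state of the estimate. This takes a number of bits linear in the size of the estimate, whatever the property.

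**The Price of Future Dependency.** Their construction shows that promises are sufficient. It does not tell which properties really defeat the estimate, or how much a supervisor must remember when they do. We answer both questions for all finite-horizon properties.

### B. Our Results and Contributions

We use the model of [1]. The predictor shares the supervisor's observations, the closed loop must be live, and controllable events need not be observable. The property and its horizon are fixed, and the plant varies.

- First, we express the memory needed beyond the estimate through a combinatorial invariant of the property. The formula is exact for time-varying supervisors. For time-invariant ones it is exact when $H\le2$, and otherwise gives the logarithm of the memory within a factor $H-1$.
- We then prove that there are exactly four classes of properties, needing $0$, $\Theta(1)$, $\Theta(\log N)$ and $\Theta(N)$ extra bits. Three finite obstructions determine the class effectively. No property needs, for example, $\Theta(\log\log N)$ or $\Theta(\sqrt N)$ bits.
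- Finally, we locate the properties of [1]. For predictability with lead time at least two, the linear cost is unavoidable. For pre-opacity with horizon at least two, logarithmically many bits are necessary and sufficient, and we give a faster synthesis algorithm.

### C. Related Works

*1) Separation under Partial Observation:* The estimate is known to be insufficient for some particular objectives, such as nonblockingness [6] and almost-sure winning with pure strategies [7]. We instead classify a whole family of specifications.

*2) Synthesis for Prediction-Based Properties:* Active prediction with observable controllable events was solved in [10]. Promised predictions were used for unpredictability in [2] and for general evaluation functions in [1], where maximal permissiveness is also obtained. The linear upper bound for prediction vectors is thus due to [1]. To our knowledge, neither a criterion for separation nor the gaps proved here were known.

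*3) Memory in Games and Automata:* The closest precedent for our formula is [11], which determines the memory of safety objectives in perfect-information games. Positional $\omega$-regular objectives are characterized in [12]. Those objectives constrain single plays, whereas predictions couple different branches of the closed loop. A constant/logarithmic/linear trichotomy is known for a different problem, sliding-window recognition of regular languages [13].

*4) Combinatorial Tools:* We use the ideas of fooling sets [14] and representative families [15]. Our two invariants are analogues of non-redundancy and chain length in constraint satisfaction [16]. Only Theorem 6 relies on an external theorem, taken from [17].

### D. Organization

Section II fixes the model and Section III states the problem. Section IV describes how the past constrains the future and derives the memory formula. Section V gives the classification and its applications. Section VI concludes. All proofs are in the Appendix.

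## II. Preliminary

### A. System Model

A plant is a deterministic finite automaton $G=(X,\Sigma,\delta,x_0)$ in which every state has an outgoing transition. Its *size* is $|X|+|\Sigma|$. The sets $\Sigma_o$ and $\Sigma_c$ of observable and controllable events are arbitrary.

A map $\kappa:X\to A$ gives each state a color from a fixed finite set $A$. For one critical region, $A=\{\mathtt Y,\mathtt N\}$ and $\mathtt Y$ means critical. For several regions, the color lists those containing the state. The *color word* of a string of length $k$ from a state lists the $k+1$ colors visited.

### B. Supervisory Control

Let $\Gamma$ be the set of decisions, that is, event sets containing all uncontrollable events. For $q\subseteq X$, let $\mathrm{UR}_\gamma(q)$ be the set reached from $q$ by strings of unobservable events in $\gamma$. Let $\mathrm{OR}_\sigma(q)$ be the set of $\sigma$-successors of $q$.

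A *policy from* $q$ is a map $T:\Sigma_o^*\to\Gamma$, and a *supervisor* is a policy from $\{x_0\}$. A string of the plant is *executable* if each event is enabled by $T$ at the observation made before it. The estimates are
$$q_T(\epsilon)=q,\qquad q_T(\alpha\sigma)=\mathrm{OR}_\sigma\big(\mathrm{UR}_{T(\alpha)}(q_T(\alpha))\big)$$
for $\sigma\in T(\alpha)$, and $q_T(\alpha\sigma)=\emptyset$ otherwise. An observation is *feasible* if its estimate is nonempty.

All policies are taken to be *irredundant*: a controllable event belongs to $T(\alpha)$ only if it is defined at some state of $\mathrm{UR}_{T(\alpha)}(q_T(\alpha))$. Dropping the other events changes no behavior and requires only the estimate.

The *residual* of $T$ at a feasible $\alpha$ is the policy $T_\alpha(\beta)=T(\alpha\beta)$ from $q_T(\alpha)$. The *$k$-prefix* of a policy is its restriction to observations of length less than $k$.

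## III. Notions of Prediction and Separation

### A. Prediction-Based Properties

Fix a horizon $H\ge1$. Let $\mathbb V$ consist of the nonempty sets of words in $A^{H+1}$ that have a common first letter.

**Definition 1 (Predictions and Validity).** The *prediction* $\xi^T(x)$ is the set of color words of the executable strings of length $H$ from $x$. A *property* is a family $\Phi$ of nonempty subsets of $\mathbb V$. A policy $T$ is *valid* if, at every feasible $\alpha$,

1. every state of $\mathrm{UR}_{T(\alpha)}(q_T(\alpha))$ has an enabled transition; and
2. $\{\xi^{T_\alpha}(x):x\in q_T(\alpha)\}\in\Phi$.

A valid supervisor is a *solution*. It is *maximally permissive* if no solution has a strictly larger closed-loop language. ∎

The prediction vectors of [1] are determined by the letters occurring at each position of a prediction. Definition 1 therefore includes all evaluation functions of [1], with one or several regions.

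We assume that $\Phi$ contains a singleton $\{v_0\}$, since otherwise no plant has a solution. Both conditions at $\alpha$ depend only on the estimate and the $H$-prefix of $T_\alpha$. Hence *a pointwise limit of solutions is a solution*.

**Example 1 (Properties from [1]).** Let $0\le K\le M=H$. For a set of predictions, let $\Lambda[k]$ be the set of letters at position $k$ of its words, counting from zero.

- *$(M,K)$-pre-opacity* requires $\mathtt N\in\Lambda[k]$ for $K\le k\le M$.
- *$(M,K)$-predictability* requires $\Lambda[K]=\{\mathtt N\}$ or $\Lambda[M]=\{\mathtt Y\}$.
- *$(M,K,m)$-anonymity* has colors $0,\dots,m$. It requires that $\Lambda[k]$ contain all or none of $1,\dots,m$, for $K\le k\le M$.

### B. Memory Beyond the Estimate

Suppose that a supervisor is given its estimate for free and also has a register. Its decision depends on the estimate and the register. The update of the register may also depend on the observed event. A register with $m$ values suffices exactly when at most $m$ residuals occur with each estimate.

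**Definition 2 (Extra Memory).** Let $\mu_\Phi(n)$ be the least $m$ such that every solvable plant has a solution with at most $m$ distinct residuals at each estimate of size at most $n$. Define $\mu^{\rm tv}_\Phi(n)$ likewise, counting residuals separately for each observation length. The property *obeys the separation principle* if $\mu_\Phi\equiv1$. ∎

The quantity $\mu^{\rm tv}_\Phi$ describes time-varying supervisors, whose rules may also depend on the number of observations made. A register with $m$ values has $\lceil\log_2m\rceil$ *extra bits*.

**Problem 1.** Given $\Phi$, decide whether it obeys the separation principle, and determine the order of growth of the number of extra bits.

## IV. Information Structure of Past Commitments

### A. Profiles and Contexts

Cut a solution at an observation with estimate $q$. The future supplies a prediction for each state of $q$. The past tests these predictions, because they contribute to earlier ones. We describe both sides without reference to a plant.

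**Definition 3 (Profiles and Contexts).** Let $q$ be a finite colored set, whose elements are called *ports*. A *profile* is a map $r:q\to\mathbb V$ such that the words of $r(x)$ begin with the color of $x$ and the range $r(q)$ belongs to $\Phi$.

A *context* $\mathcal F$ is a finite forest with the following structure.

- All leaves have the same depth, at most $H-1$. *Layer $i$* consists of the nodes of height $i$.
- Each leaf is labeled by a port, and every port occurs.
- Each edge carries a color word of length between $1$ and $H+1$. The words leaving a node have the same first letter, and at most one has length one.

Given $r$, a leaf labeled $x$ has value $r(x)$. The value of an inner node consists of the words $wu$, cut to $H+1$ letters, where $w$ labels an outgoing edge and $u$ belongs to the value of that child. The context *accepts* $r$ if the set of values in each layer belongs to $\Phi$. ∎

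Layer $i$ represents the estimate $i$ observations ago. The restriction on length one reflects determinism of the plant. An edge of length $H+1$ is *blind*: the parent sees nothing of the child's value. A valid policy $T$ has the profile $x\mapsto\xi^T(x)$.

**Proposition 1.** *Let $S$ be a solution and $\alpha$ a feasible observation with estimate $q$. There is a context over $q$ such that, for every valid policy $T$ from $q$, replacing $S_\alpha$ by $T$ yields a solution if and only if the context accepts the profile of $T$.*

### B. A Formula for the Memory

**Definition 4 (Fooling Families).** Consider pairs $(\mathcal F_i,r_i)$ over the same ports, where $\mathcal F_i$ accepts $r_i$. The family is *fooling* if $\mathcal F_i$ rejects $r_j$ whenever $j\ne i$. It is *triangular* if this holds whenever $j<i$. Let $f_\Phi(n)$ and $t_\Phi(n)$ be the respective maximum sizes with at most $n$ ports. ∎

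Clearly $f_\Phi(n)\le t_\Phi(n)\le|\mathbb V|^n$.

**Example 2.** For $(2,2)$-pre-opacity, take critical ports $x_1,\dots,x_n$ and one further port with the fixed value $\{\mathtt{NNN}\}$. Let $r_i$ give $x_i$ the value $\{\mathtt{YNY}\}$ and every other $x_j$ the value $\{\mathtt{YYY}\}$. Let $\mathcal F_i$ have one root, an edge $\mathtt Y$ to $x_i$, and blind edges $\mathtt{YYY}$ to all ports. The root sees $\mathtt N$ at position two only under $r_i$, so the family is fooling. The supervisor has to remember *which* state must keep the earlier prediction uncertain.

**Theorem 1.** *For every property $\Phi$ of horizon $H$ and every $n\ge1$,*
$$f_\Phi(n)=\mu^{\rm tv}_\Phi(n)\le\mu_\Phi(n)\le f_\Phi(n)^{H-1}.$$

**Theorem 2.** *Every solvable plant has a maximally permissive solution with at most $t_\Phi(|q|)$ residuals at each estimate $q$.*

## V. Classification and Supervisor Synthesis

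### A. The Four Classes

Regard the roots of a context as siblings. Two distinct siblings are *twins* under a profile if their incoming words, if any, agree and their subtrees carry the same set of values in each layer.

**Definition 5 (Obstructions).**

- A *conflict* is a fooling family of size two.
- A *split* is a context with two profiles $r,r'$ of the same range, such that $r$ is accepted and $r'$ is rejected.
- A *trap* is a split in which each port labels one leaf and there are twins $z,z'$ under $r$ such that $r'$ differs from $r$ only in the subtree of $z'$. ∎

In a conflict, two pasts disagree about which future is better. In a split, it matters which state carries which prediction. In a trap, changing one part does harm although an intact duplicate remains.

**Theorem 3 (Classification).** *Every finite-horizon property $\Phi$ belongs to exactly one of the following classes, and its class is computable from $\Phi$. Constants may depend on $\Phi$.*

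| Class | Obstructions | $\mu_\Phi(n)$ for large $n$ | Worst-case extra bits, plants of size at most $N$ |
|---|---|---|---|
| 0 | no conflict | $1$ | $0$ |
| 1 | a conflict, no split | between $2$ and $\lvert\Phi\rvert$ | $\Theta(1)$ |
| 2 | a split, no trap | between $n-O(1)$ and $n^{O(1)}$ | $\Theta(\log N)$ |
| 3 | a trap | $2^{\Theta(n)}$ | $\Theta(N)$ |

*In particular, the separation principle holds if and only if there is no conflict. In Classes 1–3, the upper bounds are attained by maximally permissive solutions.*

**Example 3.** Every property of horizon one is in Class 0. So is the requirement that no critical state be reachable within $H$ steps, since it admits at most one profile on given ports.

Now let $H\ge2$ and require that the observer always know the whole color word. A range then determines its profile, so there is no split. For a conflict, take one port and the words $w=\mathtt N^{H+1}$ and $w=\mathtt{NY}^H$. Test each by a root with an edge $\mathtt N$ and a blind edge carrying the first $H+1$ letters of $\mathtt Nw$. This property is in Class 1.

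### B. Fault Prediction and Intention Security

**Theorem 4.** *Let $M\ge2$ and $0\le K\le M$.*

1. *If $K\ge2$, then $(M,K)$-predictability is in Class 3. The linear lower bound on bits holds even for plants with permanent faults.*
2. *If $m\ge2$, then $(M,K,m)$-anonymity is in Class 3.*
3. *$(M,K)$-pre-opacity is in Class 2, with*
$$\mu_\Phi(n)=\Theta(n^d),\qquad d=1+\sum_{k=\max(K,2)}^{M}(k-2).$$

For example, hiding the single instant $M$ costs $(M-1)\log_2n+O(1)$ bits at estimates of size $n$.

Pre-opacity needs only a few witnesses, and this also simplifies synthesis. An *obligation* $(x,k)$ asks that a noncritical state be reachable from $x$ in exactly $k$ steps.

**Step 1: Build a game.** Positions are pairs $(q,W)$ of an estimate and a set of obligations, starting from $(\{x_0\},\emptyset)$. A move chooses an irredundant decision $\gamma$ without deadlock in $\mathrm{UR}_\gamma(q)$. For each $k\in[K,M]$, it adds an obligation $(x,k)$ with some $x\in q$. It then treats each obligation $(x,k)$ in one of two ways:

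- discharge it by an enabled unobservable string of length $k$ to a noncritical state; or
- choose an enabled string $u\sigma$ from $x$, with $u$ unobservable, $\sigma$ observable and $|u\sigma|\le k$, and pass $(\delta(x,u\sigma),k-|u\sigma|)$ to the $\sigma$-successor position.

**Step 2: Solve it.** Find the largest set of reachable positions in which each position has a move whose successors, for all feasible observable events, remain in the set. Call these positions and moves *winning*.

**Step 3: Extract a supervisor.** If the initial position is winning, choose at each winning position a winning move with inclusion-maximal $\gamma$. Otherwise report that there is no solution.

**Theorem 5.** *For fixed $M$, this algorithm decides whether $(M,K)$-pre-opacity can be enforced and, if so, returns a maximally permissive solution. It runs in time $2^{|X|+|\Sigma_c|}\,\mathrm{poly}(|X|,|\Sigma|)$.*

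For comparison, the bound given in [1] on the number of states of its structure is of order $2^{|\Sigma_c|}(1+3^M)^{|X|(|\Sigma_o|+2)}$.

### C. Growth Rates Within the Logarithmic Class

The degree in Theorem 4 is an integer, but this is not a general rule.

**Theorem 6.** *For every rational $\rho\ge1$, there is a property of horizon two, over a suitable finite color set, with $\mu_\Phi(n)=\Theta(n^\rho)$.*

## VI. Conclusion

We characterized the finite-horizon prediction-based properties that obey the separation principle. Every other property costs a constant, logarithmic or linear number of extra bits. Predictability and pre-opacity, treated alike in [1], differ exponentially in this cost once $2\le K\le M$.

Two questions remain open. We do not know whether $\mu_\Phi=f_\Phi$ for $H\ge3$. Also, our lower bounds use unobservable controllable events, so the classes may change if one assumes $\Sigma_c\subseteq\Sigma_o$.

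## Appendix

### Proof of Proposition 1

Let $S'$ be the result of the replacement. Condition 1 of Definition 1 holds everywhere, because it holds for $S$ and $T$. Put $j=\min(|\alpha|,H-1)$. Let $\alpha_i$ be $\alpha$ without its last $i$ events, and let $q_i$ be its estimate. Condition 2 can fail only at $\alpha_1,\dots,\alpha_j$, since elsewhere the estimate and the $H$-prefix of the residual come from $S$ or from $T$.

Let $1\le i\le j$, $y\in q_i$ and $\alpha_{i-1}=\alpha_i\sigma$. Using the strings executable from $y$ under $S_{\alpha_i}$, draw the following edges.

- For each string $u\sigma$ with $u$ unobservable, draw an edge to $\delta(y,u\sigma)$. It carries the color word of $u$, cut to at most $H+1$ letters.
- For each string of length $H$ whose observation does not begin with $\sigma$, draw a blind edge carrying its color word to an arbitrary state of $q_{i-1}$.

Identify equal edges. Finitely many remain, and they do not depend on $T$. Only $u=\epsilon$ gives length one. Every state of $q_i$ has an outgoing edge, and every state of $q_{i-1}$ has an incoming edge. Unfolding from $q_j$ therefore gives a context.

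Since $S'$ has no deadlock, every executable string can be prolonged. Induction on $i$ now shows that, under the profile of $T$, each copy of $y\in q_i$ has value $\xi^{S'_{\alpha_i}}(y)$. ∎

### Proof of Theorem 1

*Lower bound.* Let $(\mathcal F_i,r_i)$ be a fooling family over $q$ with at least two members. Then some nonempty $\Xi_\bot\subseteq\mathbb V$ is not in $\Phi$. We build a plant in which all observable events are uncontrollable. Unnamed events are fresh, unobservable and uncontrollable, and unspecified colors are arbitrary.

To *spell* a word from a state is to add a fresh path with that color word. A *pad* for $v\in\mathbb V$ spells all words of $v$ from one entry state and joins their ends to a new exit state. The entry has prediction $v$, whatever follows the exit.

- The initial state is the entry of a pad for $v_0$.
- Let $j_i$ be the height of $\mathcal F_i$. From the initial pad, the observation $o_i^{H-j_i}$ leads to the roots of $\mathcal F_i$. Each $o_i$ but the last enters a new pad for $v_0$. The last is taken from a separate fresh state for each root.
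- Inner nodes of the contexts are states, and leaves are identified with their ports. For each edge, spell its word from the parent and append an observable event $o$ leading to the child. This is deterministic by Definition 3.
- Let $E_i=\{e_{i,x,w}:x\in q,\ w\in r_i(x)\}$ be a group of controllable unobservable events. From $x$, spell $w$ with first event $e_{i,x,w}$, and continue to guard $i$.
- *Guard $i$* is a path labeled by all events of $E_i$ in turn. Its last state has a self-loop, and every event of every other group leads from there to a state $\bot$.
- From $\bot$, fresh states and one new observable event lead to pads for the members of $\Xi_\bot$. These pads end in self-loops.

The observations $\alpha_i=o_i^{H-j_i}o^{j_i}$ all have length $H$ and estimate $q$. At $\alpha_i$, liveness forces a solution to enter some guard $j$ and then to enable all of $E_j$. To avoid $\bot$, it must disable every other group. The profile is then $r_j$, and the predictions at the $j_i$ preceding observations are the values of $\mathcal F_i$. Thus $j=i$.

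Conversely, enabling $E_i$ at each $\alpha_i$ is a solution. Hence $f_\Phi\le\mu^{\rm tv}_\Phi\le\mu_\Phi$.

*Covers.* Let $\mathcal T$ be a set of valid policies from $q$. A subset is a *cover* if every context that accepts the profile of a member of $\mathcal T$ accepts the profile of a member of the subset. There are finitely many profiles, so a finite minimal cover exists. Each of its members is the only one accepted by some context. It therefore has at most $f_\Phi(|q|)$ members. By Proposition 1, whenever a residual of a solution lies in $\mathcal T$, it can be replaced by a member of the cover.

*Time-varying upper bound.* Take a solution and an integer $L$. For $\ell=L,L-1,\dots,0$ and each $q$, choose a minimal cover of the current residuals with estimate $q$ at length $\ell$. Replace these residuals by members of the cover, one observation at a time. This creates no new residual at any greater length.

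The result has at most $f_\Phi(|q|)$ residuals for each $q$ and each $\ell\le L$. Take a pointwise convergent subsequence as $L\to\infty$. The limit is a solution. It obeys the bound at all lengths, because a violation would be witnessed by finitely many decisions.

*Time-invariant upper bound.* We show by induction on $k$ that some solution has at most $f_\Phi(|q|)^k$ different $k$-prefixes of residuals at each $q$. The case $k=0$ is trivial.

Let $S$ work for $k$. For each $q$ and each $k$-prefix $\pi$, choose a minimal cover $B(q,\pi)$ of the residuals of $S$ with estimate $q$ and prefix $\pi$. Visit the observations in order of increasing length. At each one that is currently feasible, replace the residual by a member of the corresponding $B(q,\pi)$, preserving validity. This is possible because, on arrival, the residual is still a residual of $S$.

A replacement keeps its own $k$-prefix, so it keeps the $(k+1)$-prefixes at all observations already visited. The process converges to a solution whose $(k+1)$-prefixes come from the covers. This completes the induction.

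Now take $k=H-1$. For each occurring pair $(q,\pi)$, fix a residual $T^{q,\pi}$ realizing it. In state $(q,\pi)$, issue $T^{q,\pi}(\epsilon)$, and on observing $\sigma$ move to the pair of $T^{q,\pi}_\sigma$. By induction on $j\le H$, the policy generated from $(q,\pi)$ has the same $j$-prefix as $T^{q,\pi}$. Both validity conditions therefore hold in every state. ∎

### Proof of Theorem 2

Order decisions linearly, with larger sets first. Order observations by length and then alphabetically. Compare policies at the first observation where they differ. Limits of solutions are solutions, so there is a least solution $S$.

Suppose that $\alpha$ and $\beta$ have the same estimate $q$ and that $S_\alpha<S_\beta$. The context at $\beta$ must reject the profile of $S_\alpha$, since otherwise replacing $S_\beta$ by $S_\alpha$ would give a smaller solution. Distinct residuals at $q$, listed in increasing order, thus give a triangular family.

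Suppose that a solution $S'$ has a strictly larger language, and let $\alpha$ be the first observation where it differs from $S$. The estimates at $\alpha$ agree. By irredundancy, they are nonempty, and each controllable event of $S(\alpha)$ occurs under $S$ after some string observed as $\alpha$. Hence $S(\alpha)\subsetneq S'(\alpha)$, which gives $S'<S$, a contradiction. ∎

### Proof of Theorem 3

By Theorem 1, $\mu_\Phi\equiv1$ exactly when there is no conflict. By Theorem 2, it suffices for the other upper bounds to bound $t_\Phi$. We always have $t_\Phi(n)\le|\mathbb V|^n$. Without a split, the profiles of a triangular family have distinct ranges, so $t_\Phi\le|\Phi|$.

*Without a trap, $t_\Phi$ is polynomially bounded.* Let $\mathcal F$ accept $r$. Mark one root from each class of twins, counting a node without twins as its own class. Continue downwards, marking one child from each class below every marked node. The number of classes among siblings is bounded in terms of $A$ and $H$, so the number of marked leaves is at most a constant $c$. By induction on the height, these leaves carry the whole range of $r$. Let $W$ be the set of their ports.

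We claim that $\mathcal F$ accepts every profile $r'$ that has the same range and agrees with $r$ on $W$. Treat each leaf as a separate port. Consider the unmarked nodes that are roots or have a marked parent. Change their subtrees from $r$ to $r'$ one at a time, in order of decreasing height.

When a subtree is changed, that of its marked twin is still untouched. The marked leaves keep the range constant. A step that destroyed acceptance would therefore be a trap. This proves the claim.

Consequently, the triples $(r(q),W,r|_W)$ are distinct within a triangular family, and
$$t_\Phi(n)\le|\Phi|\,(n|\mathbb V|+1)^c.$$

*A split without a trap gives linear growth.* Let $(\mathcal F,r,r')$ be a split with range $\Xi$, and make each leaf a separate port. Add a second copy of one tree, with new ports, and give it the values of $r'$ in both profiles. The second profile is still rejected, since no layer changes its set of values. The first is still accepted, since there is no trap.

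Choose a node $y$ in layer 1 of the copy and a word $w$ of its value. Blind edges from $y$ carrying $w$ change no inner value. Use them to attach new ports carrying all values of $\Xi$.

Now pass from the first profile to the second one leaf at a time. The range stays $\Xi$. At some step, changing a leaf from a value $a$ to a value $b$ destroys acceptance. Freeze all other leaves at that step.

Replace the port of this leaf by new ports $x_1,\dots,x_m$, all attached to $y$ by blind edges carrying $w$. In $\mathcal F_i$, label the distinguished leaf by $x_i$. Let $r_i(x_i)=a$ and $r_i(x_j)=b$ for $j\ne i$. This is a fooling family of size $m$ on $m+O(1)$ ports. The plant from Theorem 1 has size $O(m^2)$, so $\Omega(\log N)$ bits are needed.

*A trap gives exponential growth.* Take a trap, and let $\mathcal F^-$ be its context without the subtree of $z'$. Attach several copies of that subtree in its place. This is allowed because twins cannot have incoming words of length one. Give each copy the values of either $r$ or $r'$.

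Copies carrying $r$ duplicate the values of $z$ and its subtree, and copies carrying $r'$ duplicate each other. The sets of values in the layers are therefore those under $r$ if all copies carry $r$, and those under $r'$ otherwise. Thus
$$\text{acceptance holds if and only if every attached copy carries }r.\tag{1}$$

Fix a node $y$ in layer 1 of $\mathcal F^-$ and a word $w$ of its value under $r$. This word remains in the value of $y$ in all these configurations. Blind edges from $y$ carrying $w$ are therefore harmless.

Take the ports of $\mathcal F^-$, which keep their values and carry the whole range. Add $2m$ blocks $B_{k,b}$, for $1\le k\le m$ and $b\in\{0,1\}$, each a copy of the ports below $z'$. Attach all ports to $y$ by such blind edges.

For $I\in\{0,1\}^m$, let $\mathcal F_I$ attach the copies of the subtree over the blocks $B_{k,I_k}$. Let $r_I$ carry $r$ on these blocks and $r'$ on the others. By (1), this is a fooling family of size $2^m$ on $O(m)$ ports.

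*Realization in size $O(m)$.* We compress the plant of Theorem 1 as follows.

- Each *tag* $(k,b)$ has a pad for $v_0$, whose exit is its waiting state. The initial pad leads unobservably to the waiting states $(k,0)$.
- An observable event $o_{k,b}$ takes waiting state $(k',b')$ to the pad of $(k,b)$ if $k'=k$, and back to the pad of $(k',b')$ otherwise. The possible tags thus always form a set $\{(k,I_k)\}_k$, and every $I$ occurs.
- Each tag has its own copy of the inner nodes of $\mathcal F^-$. Its roots are entered from the waiting state through fresh states and $o$. The ports and the $2m$ subtrees are shared by all tags.
- The added blind edges are realized by spelling $w$ from each copy of $y$ and continuing to one shared state. All ports are entered from there through fresh states and $o$.
- If $z'$ is a root, waiting state $(k,b)$ also leads to the root of subtree $(k,b)$.
- Otherwise, each copy of the parent of $z'$ is joined to all subtrees through shared paths. The path to subtree $(k,b)$ begins with a controllable unobservable event $a_{k,b}$. The parent's copy with tag $(k,b)$ also spells a word of its value under $r$, and then reaches a state whose only transition is a self-loop $a_{k,b}$. Liveness forces this event to be enabled.
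- Ports of $\mathcal F^-$ are entries of pads for their values, ending in self-loops. For each $k$, two groups with guards, as in Theorem 1, choose between the two assignments on $B_{k,0}\cup B_{k,1}$.

This plant has $O(m)$ states and events, and all tagged copies of a node have the same prediction. After $I$ is loaded, every subtree $(k,I_k)$ is attached, and the final estimate is the set of all ports. By (1), a solution must choose $r_I$ there. Attaching only these subtrees and choosing $r_I$ is a solution. Hence $m$ bits are needed.

*Exclusiveness and decidability.* A trap is a split, and the two lower bounds show that a split implies a conflict. The four classes thus partition the properties.

Each obstruction is described by one or two forests whose leaves are labeled by pairs of values. For a conflict, identify ports carrying the same pair, so that the requirement on ports is that both forests use the same set of pairs. For a trap, give $z$ and $z'$ distinct marks. Deleting one of two identical sibling subtrees, with words, labels and marks included, preserves the obstruction. There are finitely many forests of height less than $H$ without such repetitions, and they can be enumerated and tested. ∎

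### Proof of Theorem 4

We identify a word with the prediction containing only that word.

*Predictability.* Put $a=\mathtt N^M\mathtt Y$ and $b=\mathtt N^{K-1}\mathtt Y^{M-K+2}$. Then $\{a,b\}\in\Phi$. Take two roots, each with an edge $\mathtt N$ to a leaf of value $a$, and a third root with a blind edge $\mathtt N^{M+1}$ to a leaf of value $b$. All roots have value $\mathtt N^{M+1}$. Changing one leaf from $a$ to $b$ puts $\mathtt Y$ at position $K$ in layer 1, while $\mathtt N$ remains at position $M$. This is a trap.

For permanent faults, use the compressed plant with $v_0=w=\mathtt N^{M+1}$. Color the auxiliary states before the ports $\mathtt N$, and those after the words spelled from ports $\mathtt Y$. Delete $\bot$ and its successors. Enabling the wrong group for a pair of blocks still causes the violation just described, even if the right group is also enabled. The decision therefore still determines $I$.

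*Anonymity.* Let $a=0^{M+1}$, and let $b_i$ have color $i$ at position $M-1$ and $0$ elsewhere. Take two roots with edges $0$ to leaves of value $a$. Take a third with blind edges $0^{M+1}$ to leaves of values $b_1,\dots,b_m$. Changing one leaf from $a$ to $b_1$ makes region 1 the only region at position $M$ in layer 1. This is a trap.

*Pre-opacity, upper bound.* Put $K'=\max(K,2)$. A *requirement* $(j,k)$, with $j\ge1$ and $K\le k\le M$, asks for $\mathtt N$ at position $k$ in layer $j$. Some requirements are met by edge words or port colors alone.

Every other requirement must be met by a *feature* of the profile. This is a pair $(x,\ell)$ with $\ell\ge1$ such that $r(x)$ has $\mathtt N$ at position $\ell$. It meets $(j,k)$ if a path of total word length $k-\ell$ leads from layer $j$ to $x$. Such a path has length at least $j$, so features meet only requirements in
$$Q=\{(j,k):K'\le k\le M,\ 1\le j<k\}.$$

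For an accepted profile, take a minimal set $W$ of features meeting the remaining requirements, and suppose it is nonempty. Assign to each member a requirement that no other member meets. Let $J$ be the highest layer used, and let $\omega$ be a member assigned to that layer.

For $K'-1\le j<J$, a suffix of the path of $\omega$ shows that $\omega$ meets a requirement of $Q$ in layer $j$. That requirement is unassigned. The pairs $(j,M)$ with $J<j<M$ are also unassigned. Thus at least $M-K'$ elements of $Q$ are unassigned, and
$$|W|\le|Q|-(M-K')=d.$$

The context accepts every profile having the features $W$. These sets are therefore distinct in a triangular family, which gives $t_\Phi(n)\le(nM+1)^d$.

*Pre-opacity, lower bound.* Consider the $d$ pairs consisting of $(M-1,M)$ and all $(j,k)\in Q$ with $j\le k-2$. For each pair, take a chain from layer $j$ to a leaf. Its first edge carries $\mathtt Y^{k-j}$, and its other edges carry $\mathtt Y$.

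Add a node $s_j$ to each layer $1\le j<M$. All its edges are blind and carry $\mathtt N^{j+1}\mathtt Y^{M-j}$. For $j>1$, they lead to $s_{j-1}$ and to the chains starting in layer $j-1$. For $j=1$, they lead to all ports. These nodes meet exactly the requirements with $k\le j$.

Give each chain its own group of $\lfloor(n-1)/d\rfloor$ critical ports, and add one port of fixed value $\mathtt N^{M+1}$. A choice of one port per group defines a context, by labeling the ends of the chains. It also defines a profile, giving the chosen ports $\mathtt{YNY}^{M-1}$ and the other critical ports $\mathtt Y^{M+1}$.

If its leaf has the first of these values, chain $(j,k)$ shows $\mathtt N$ exactly at position $k$ of layer $j$ and at position $i+1$ of each layer $i<j$. Otherwise it shows none. All chains together meet the remaining requirements, and no other chain can meet a chain's own pair. We obtain a fooling family of size $\lfloor(n-1)/d\rfloor^d$. Theorems 1–3 complete the proof. ∎

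### Proof of Theorem 5

Passing an obligation lowers its counter, so it is passed at most $M$ times. Each move creates at most $M+1$ obligations. Reachable positions therefore satisfy $|W|\le M(M+1)$.

Only the endpoints, lengths and final events of the chosen strings matter, and these can be computed in polynomial time. There are thus polynomially many positions and moves for each $(q,\gamma)$. Solving the safety game in linear time gives the stated bound.

If a valid policy from $q$ meets $W$, its witnessing strings define a move with the same first decision, and its residuals meet the obligations passed on. Hence the position and the move are winning. Conversely, playing winning moves avoids deadlock and meets every obligation, by induction on its counter. This proves soundness and completeness.

Suppose that a solution $S'$ has a strictly larger language than the output $S$. At a shortest observation $\alpha$ where they differ, the estimates agree and $S(\alpha)\subsetneq S'(\alpha)$. By language inclusion, $S'_\alpha$ meets the obligations held by $S$ at $\alpha$. So $S'(\alpha)$ belongs to a winning move, contradicting Step 3. ∎

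### Proof of Theorem 6

Let $R\subseteq D^k$, with $D$ finite. A *clause* is a $k$-tuple of variables, and an assignment satisfies it if the tuple of values lies in $R$. A set of clauses is *non-redundant* if, for each clause, some assignment violates it and satisfies all the others. Let $\mathrm{NRD}(R,n)$ be the largest size of such a set on $n$ variables. It is proved in [17] that for every rational $\rho\ge1$, some $R$ has $\mathrm{NRD}(R,n)=\Theta(n^\rho)$.

Take this $R$, horizon two, and the disjoint union $A=D\sqcup\{1,\dots,k\}\sqcup\{p,0\}$. Let $\Phi$ contain two kinds of sets:

- (a) nonempty sets of predictions $\{p\,a\,0\}$ with $a\in D$;
- (b) sets in which every word has the form $\ell\,p\,c$ with $1\le\ell\le k$ and $c\in A$, and in which the words $\ell\,p\,a_\ell$, for $\ell=1,\dots,k$, occur for some $(a_1,\dots,a_k)\in D^k\setminus R$.

Profiles of kind (a) are assignments. For a clause $(x_1,\dots,x_k)$, take $k$ roots, with an edge labeled $\ell$ from root $\ell$ to $x_\ell$. Add blind edges $1\,p\,0$ from root 1 to all ports. This context accepts exactly the assignments violating the clause. Hence $f_\Phi(n)\ge\mathrm{NRD}(R,n)$.

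Conversely, take a fooling family of size at least two. Each context has an edge of length one, since otherwise its inner values would not depend on the profile. The color of the port on that edge occurs both as a first letter and as a second letter in members of $\Phi$, so it is $p$. Thus all profiles are of kind (a), and accepted sets in layer 1 are of kind (b). The first two letters of the words in that layer do not depend on the profile.

Choose $k$ words witnessing that $\mathcal F_i$ accepts $r_i$. The last letter of each is either fixed by the context or read from a port. Represent fixed letters by $|D|$ additional variables, on which all assignments agree. We obtain a clause that $r_i$ violates. Every other $r_j$ satisfies it, since otherwise $\mathcal F_i$ would accept $r_j$. Hence $f_\Phi(n)\le\max\{1,\mathrm{NRD}(R,n+|D|)\}$.

Since $H=2$, Theorem 1 gives $\mu_\Phi(n)=f_\Phi(n)=\Theta(n^\rho)$. ∎
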